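# A Scale-Sensitive Rank Criterion for Good-Turing Estimation under Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Good-Turing (GT) estimator of missing mass works for independent and identically distributed (iid) samples and for rank-2 Markov chains with a spectral gap, but fails for sticky chains. We ask which families of next-letter distributions make it valid under every form of dependence. A source produces $n$ letters from an alphabet of size $K$. It picks each next-letter distribution from the convex hull of a given family, as an arbitrary function of the past. The target is the missing mass under the time average of these distributions, which is the usual missing mass in the iid case. Let $d_n(\gamma)$ be the largest number of letters whose probabilities can be varied independently by $\gamma/n$ within the hull. For $K=O(n)$, we prove that GT is consistent uniformly over all such sources if and only if $d_n(\gamma)=o(n)$ for every $\gamma>0$, and that otherwise no estimator is. For arbitrary $K$, this condition remains necessary for GT, and $d_n(\gamma)\ln^2(2K)=o(n)$ is sufficient. We also bound the error by a Rademacher average. The bounds cover families of full rank, including softmax models with bounded norms and any context length. Over families of rank at most $r$, the worst-case mean-squared error of GT is of order $\min\{1,r/n\}$.

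## I. INTRODUCTION

### A. Preliminaries

Let $X^n=(X_1,\ldots,X_n)$, $n\ge2$, be a random sequence over $\mathcal X=[K]$. Let $F_x$ be the number of occurrences of $x$ in $X^n$, and $\phi_1$ the number of letters with $F_x=1$. The missing mass under a distribution $q$ and the Good-Turing estimator [1] are

$$M_0(X^n,q)\triangleq\sum_x q_x\,I(F_x=0),\qquad G_0\triangleq\frac{\phi_1}{n}.$$

Write $p_t(x)\triangleq\Pr(X_t=x\mid X^{t-1})$ for the next-letter distribution. Let $\mathcal P$ be a nonempty closed family of distributions on $\mathcal X$, with convex hull $\mathcal C$. A *$\mathcal P$-source* is any law of $X^n$ under which $p_t\in\mathcal C$ almost surely for every $t$. We assume neither stationarity, mixing nor bounded memory.

For instance, a stationary Markov chain is a source for the rows of its transition probability matrix (t.p.m). A hidden Markov process is a source for its emission distributions. A neural language model is a source for the distributions that its output layer can produce.

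We estimate the *predictive missing mass*

$$\bar M_0\triangleq M_0(X^n,\bar p),\qquad \bar p\triangleq\frac1n\sum_{t=1}^n p_t .$$

It is the probability that a fresh one-letter continuation of a uniformly chosen prefix lies outside the whole sample. For iid samples it is the usual missing mass. For a stationary source with marginal $\pi$,

$$|\bar M_0-M_0(X^n,\pi)|\le d_{TV}(\bar p,\pi).\tag{1}$$

With $\|\cdot\|_2$ the $L^2$ norm, the worst-case bias and root-mean-squared error of GT are

$$\mathcal B_n(\mathcal P)\triangleq\sup|E[G_0-\bar M_0]|,\qquad \mathcal E_n(\mathcal P)\triangleq\sup\|G_0-\bar M_0\|_2 ,$$

where the suprema run over all $\mathcal P$-sources. The letters $c,C$ denote positive universal constants that may change between lines.

## II. PRIOR WORK AND PROBLEM SETTING

For iid samples, GT has bias $O(1/n)$ [2] and worst-case mean-squared error (MSE) of order $1/n$ [3]. Chandra, Thangaraj and Rajaraman [4] proposed the rank of the t.p.m as a measure of distance from the iid case. They bounded the bias for rank-2 chains with spectral gap $\beta$, and gave sticky and periodic chains of high rank on which the bias does not vanish. For diagonalizable rank-2 chains, the later paper [5] has an MSE upper bound of order $1/(n\beta^5)$ and a minimax lower bound of order $1/(n\beta)$.

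Another line of work changes the estimator. Given a bound $T_{\rm mix}$ on the mixing time, windowed estimators attain MSE of order $T_{\rm mix}/n$, up to a logarithm in [6] and without it in [7]. The paper [8] treats the probability of a new next letter for mixing processes. These results need a window adapted to the mixing time. They cover sticky chains, where GT itself fails, and are not implied by ours.

Two works are closer in spirit. Bubeck, Ernst and Garivier [9] analyze GT under adaptive sampling from finitely many distributions with disjoint supports. Feldman et al. [10] use VC dimension to control missing mass estimates on a data-chosen region, for a sample from one fixed distribution.

Rank cannot be the general explanation for the success of GT, since a small perturbation gives any t.p.m full rank. We look for the property of $\mathcal P$ that decides whether GT is valid for all $\mathcal P$-sources. To our knowledge, no such characterization was known.

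Our proofs use the representation of counting processes as time-changed Poisson processes [11], and the principle that counts are close to Poisson when their compensators are close to deterministic [12]. Here the compensators may be far from deterministic. We write the GT error as a martingale plus a sum of independent, centered, Lipschitz random functions evaluated at the compensators. All the dependence is then absorbed by a supremum over $\mathcal C$.

## III. RESULTS

For $h>0$, define the *rank at scale $h$*, written $\operatorname{rank}_h(\mathcal P)$, as the largest size of a set $S\subseteq\mathcal X$ such that

$$\{(q_x)_{x\in S}:q\in\mathcal C\}\ \text{ contains a cube }\ \prod_{x\in S}[a_x,a_x+h].$$

This is the fat-shattering dimension of learning theory [13], applied to $\mathcal C$. If $\mathcal P$ consists of the rows of a rank-$r$ t.p.m, then $\operatorname{rank}_h(\mathcal P)\le r-1$, with equality for small enough $h$.

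Put $p^*_x\triangleq\max_{p\in\mathcal P}p_x$ and define the *effective alphabet size*

$$K_{\rm eff}\triangleq\sum_x\min\{1,np^*_x\}.$$

We always have $K_{\rm eff}\le K$. We also have $K_{\rm eff}\le An$, however large $K$ is, if every $p\in\mathcal P$ is at most $A$ times one fixed distribution.

**Theorem 1.** *Let $\mathcal P_n$ be a family on $K=K_n$ letters, and let $d_n(\gamma)\triangleq\operatorname{rank}_{\gamma/n}(\mathcal P_n)$. Consider the condition*

$$d_n(\gamma)=o(n)\quad\text{for every fixed }\gamma>0.\tag{2}$$

1) *If $K_{\rm eff}=O(n)$, the following are equivalent:*
   - *(i) Condition (2) holds.*
   - *(ii) $\mathcal E_n(\mathcal P_n)\to0$.*
   - *(iii) Some sequence of estimators, which may depend on $\mathcal P_n$, has bias for $\bar M_0$ tending to zero uniformly over $\mathcal P_n$-sources.*

2) *On arbitrary alphabets, $\mathcal B_n(\mathcal P_n)\to0$ implies (2). Conversely, if $d_n(\gamma)\ln^2(2K)=o(n)$ for every fixed $\gamma>0$, then $\mathcal E_n(\mathcal P_n)\to0$.*

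When $K_{\rm eff}=O(n)$, there is thus a single obstruction: the source can separately adjust the probabilities of order $n$ letters by amounts of order $1/n$. In its absence GT works, although GT does not know $\mathcal P_n$. In its presence no estimator works, even one that knows $\mathcal P_n$.

The next theorem gives rates. Let $\varepsilon_x$ be independent fair signs, let $\psi(\lambda)\triangleq\lambda/(1+\lambda)$, and put

$$\rho_n(\mathcal P,S)\triangleq\frac1n\,E\max_{q\in\mathcal C}\sum_{x\in S}\varepsilon_x\psi(nq_x)\in[0,1].$$

**Theorem 2.** *Let $\mathcal P$ be any family on any finite alphabet.*

1) *For $\delta\in[0,1]$, let $S_\delta=\{x:np^*_x>\delta\}$ and $\omega=\rho_n(\mathcal P,S_\delta)+n^{-1/2}$. Then*
$$\mathcal E_n(\mathcal P)\le C\big(\delta+\omega\ln^3(6/\omega)\big).$$

2) *Suppose that some $\mu\in\mathcal C$ satisfies $0<a\le n\mu_x\le b$ for all $x\in S$. Then, with $c_{a,b}>0$ depending only on $a$ and $b$,*
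$$\mathcal B_n(\mathcal P)\ge c_{a,b}\,\rho_n(\mathcal P,S)-5n^{-1/2}.$$

Suppose that Part 2 applies with $S=\mathcal X$. This is the rare-event regime of [14], and it includes the rows of any doubly stochastic t.p.m with $K=n$. Then $\rho=\rho_n(\mathcal P,\mathcal X)$ determines both the worst-case bias and the worst-case error up to a factor $\ln^3(6/\rho)$, once $\rho$ exceeds a constant multiple of $n^{-1/2}$. The source attaining the lower bound changes its distribution only once.

For linear families the logarithms disappear.

**Theorem 3.** *Over all finite alphabets and all families $\mathcal P$ whose linear span has dimension at most $r$,*

$$c\min\{1,r/n\}\le\sup_{\mathcal P}\mathcal E_n(\mathcal P)^2\le C\min\{1,r/n\}.$$

**Stationary chains:** Through (1), we obtain bounds for the stationary missing mass studied in [4], [5].

**Corollary 4.** *Let $X^n$ be a stationary Markov chain with marginal $\pi$ and a rank-$r$ t.p.m $P$. Suppose that $\operatorname{Var}\sum_{t\le m}f(X_t)\le\tau m\operatorname{Var}f(X_1)$ for all $m$ and all $f$ in the column space of $P$. Then*

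$$E\big(G_0-M_0(X^n,\pi)\big)^2\le Cr(1+\tau)/n .$$

*If $r=2$ and the second eigenvalue $\lambda_2$ gives a gap $\beta=1-\lambda_2>0$, the MSE is at most $C/(n\beta)$.*

The last bound has the order of the lower bound in [5], and does not need diagonalizability.

**Families of full rank:** Theorem 2 also applies when ordinary rank gives nothing.

**Corollary 5.**

1) *If $\mathcal P$ has $m$ members, each with $\sum_xp_x^2\le\kappa$, then $\rho_n(\mathcal P,\mathcal X)\le\sqrt{2\kappa\ln m}$.*

2) *Let $\mu$ be a positive distribution, and let $v_x$ be vectors of norm at most $1$ in any Euclidean space. If $\mathcal P$ consists of the softmax distributions $p_x\propto\mu_xe^{\langle u,v_x\rangle}$ with $\|u\|\le R$, then $\rho_n(\mathcal P,\mathcal X)\le Re^{3R}/\sqrt n$.*

By Part 1, GT is consistent for $\bar M_0$ on stationary random walks on any graphs with $K$ vertices and minimum degree much larger than $\ln K$, however slowly they mix. By Part 2, for fixed $R$ the error is $O(n^{-1/2}\ln^3n)$ whatever network computes $u$ from the past. This holds for every context length, vocabulary size and embedding dimension.

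**Very large alphabets:** Some dependence on the alphabet in Theorem 1 is unavoidable.

**Proposition 6.** *There are families $\mathcal P_n$, on alphabets with $\ln K=O(n\ln n)$, such that $d_n(\gamma)=O(1)$ for every fixed $\gamma>0$ and $\liminf\mathcal B_n(\mathcal P_n)\ge0.1$.*

The criterion is therefore exact for effective alphabets of size $O(n)$, and tight up to a factor $\ln^2(2K)$ in general. We do not have an exact criterion for larger alphabets. Our lower bounds concern $\bar M_0$ and use sources with long memory. They do not assert that (2) is necessary within first-order Markov chains.

## IV. PROOFS OF THEOREMS

### A. Tools

We use the following standard facts [15, Chs. 4, 6 and 11]. Here $\mathcal F$ is a bounded set of vectors.

- **Symmetrization.** For independent random functions $H_x$, the $L^1$ or $L^2$ norm of $\sup_\lambda|\sum_x(H_x(\lambda)-EH_x(\lambda))|$ is at most twice that of $\sup_\lambda|\sum_x\varepsilon_xH_x(\lambda)|$.
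- **Contraction.** If the functions $h_x$ are $B$-Lipschitz, then $E\sup_{\mathcal F}\sum\varepsilon_xh_x(f_x)\le B\,E\sup_{\mathcal F}\sum\varepsilon_xf_x$. If also $h_x(0)=0$, the version with absolute values holds in $L^2$ with factor $2B$.
- **Kahane's inequality.** The $L^2$ norm of $\sup_{\mathcal F}|\sum\varepsilon_xf_x|$ is at most $C$ times its mean.
- **Maximal inequalities.** For finite $\mathcal F$, $E\max\sum\varepsilon_xf_x\le\max|f|_2\sqrt{2\ln|\mathcal F|}$. If $0\in\mathcal F$, Dudley's bound gives $E\sup|\sum\varepsilon_xf_x|\le C\int_0^{\sup|f|_2}\sqrt{\ln N(u)}\,du$, where $N(u)$ is the Euclidean covering number.

Let $\Pi_x$, $x\in\mathcal X$, be independent unit-rate Poisson processes. For $\delta\in[0,1]$ and $J\ge1$, define

$$g_x(s)\triangleq I(\Pi_x(s)=1)-s\,I(\Pi_x(s)=0),\qquad H_x(\lambda)\triangleq\int_{\delta\wedge\lambda}^{J\wedge\lambda}g_x(s)\,ds .$$

We have $Eg_x(s)=0$ and $|g_x(s)|\le\max\{1,s\}$. So the $H_x$ are independent, centered, $J$-Lipschitz and bounded by $J^2$. They vanish on $[0,\delta]$ and are constant on $[J,\infty)$. As a function of $\psi(\lambda)$, each is Lipschitz with constant $B_J\triangleq J(1+J)^2$.

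The following three lemmas are proved in Section V.

**Lemma 7.** *Let*

$$\Delta_1=\Big\|\sup_{q\in\mathcal C}\Big|\sum_xH_x(nq_x)\Big|\Big\|_2,\qquad \Delta_2=\Big\|\sup_{q\in\mathcal C,\ 0\le\theta\le2n}\Big|\sum_xH_x(\theta q_x)\Big|\Big\|_2 .$$

*Then*

$$\mathcal E_n(\mathcal P)\le C\big(n^{-1/2}+\delta+e^{-J/3}\big)+\frac1n\min\{\Delta_1+J\sqrt n,\ \Delta_2\}.$$

**Lemma 8.** *Let $S\subseteq\mathcal X$ be nonempty, $0<t<1$ and $d=\operatorname{rank}_{ct/n}(\mathcal P)$. The set $\{(\psi(nq_x))_{x\in S}:q\in\mathcal C\}$ contains*

1) *a $t$-net for the norm $|S|^{-1/2}|\cdot|_2$, of log-cardinality at most $Cd\ln(2/t)$;*
2) *a $t$-net for the supremum norm, of log-cardinality at most $C_t\,d\ln^2(2K)$, where $C_t$ depends only on $t$.*

**Lemma 9.** *Suppose $K_{\rm eff}\le An$ and $0<\eta<1$. Let $\sigma$ take finitely many values, with $q^\sigma\in\mathcal C$. Given $\sigma$, let $Y_1,\ldots,Y_n$ be iid, equal to a blank with probability $1-\eta$ and otherwise drawn from $q^\sigma$. Then the mutual information satisfies*

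$$\mathrm{MI}(\sigma;Y^n)\le\eta n\ln\big(e(1+A)(1+A/\eta)\big).$$

### B. Theorem 2

**1) Upper bound.** Letters outside $S_\delta$ have $H_x(nq_x)=0$ for all $q\in\mathcal C$. Put $\Xi_q=\sum_{x\in S_\delta}\varepsilon_x\psi(nq_x)$. Symmetrization, contraction and Kahane's inequality give $\Delta_1\le CB_JE\sup_q|\Xi_q|$.

Fix $q^0\in\mathcal C$. Since $\sum_x\psi(nq^0_x)^2\le n$,

$$E\sup_q|\Xi_q|\le E|\Xi_{q^0}|+E\sup_{q,q'}(\Xi_q-\Xi_{q'})\le\sqrt n+2n\rho_n(\mathcal P,S_\delta).$$

Lemma 7 with $J=3\ln(6/\omega)$ proves Part 1.

**2) Lower bound.** Let $m=\lfloor n/2\rfloor$ and $k=n-m$. Draw $X^m$ iid from $\mu$. With $F'_x$ the counts in $X^m$, put

$$\xi_x=I(F'_x=1)-m\mu_xI(F'_x=0),\qquad \Phi(\xi)=\max_{q\in\mathcal C}\sum_x\xi_xe^{-kq_x}.$$

Draw the remaining $k$ letters iid from a maximizer $q$. This defines a $\mathcal P$-source with $n\bar p=m\mu+kq$, and

$$nE[G_0-\bar M_0\mid X^m]=\sum_x\xi_x(1-q_x)^k+\sum_xI(F'_x=0)\,kq_x^2(1-q_x)^{k-1}.$$

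The last sum is nonnegative. Also $0\le e^{-ky}-(1-y)^k\le ky^2e^{-ky}\le1/k$ for $y\in[0,1]$, and $|\xi|_1\le2m\le2k$. Hence

$$n\mathcal B_n(\mathcal P)\ge E\Phi(\xi)-2.\tag{3}$$

*Poissonization.* Extend $X^m$ to an infinite iid sequence from $\mu$, and let $m'$ be an independent Poisson variable of mean $m$. Define $\xi'$ like $\xi$ from the first $m'$ letters, keeping the factors $m\mu_x$. The $\xi'_x$ are independent and centered.

At most $|m-m'|$ singleton indicators differ between the two samples. The function $u(j)=\sum_x\mu_x(1-\mu_x)^j$ takes values in $[0,1]$ and satisfies $0\le u(j)-u(j+1)\le1/(j+1)$. Therefore $|u(m)-u(m')|\le2|m-m'|/m$. The two sets of unseen letters are nested, so

$$E|\xi-\xi'|_1\le E|m-m'|+mE|u(m)-u(m')|\le3\sqrt m .$$

Since $\Phi$ is $1$-Lipschitz in $\ell_1$, we get $E\Phi(\xi)\ge E\Phi(\xi')-3\sqrt m$.

*Passing to signs.* Let $b'=\max\{1,b\}$, so that $|\xi'_x|\le b'$ on $S$. Given $\xi'$, draw independent signs with $\Pr(\varepsilon_x=1\mid\xi')=(1+\xi'_x/b')/2$ for $x\in S$. Unconditionally these signs are independent and fair. We have $E[\xi'_x\mid\varepsilon]=0$ outside $S$. On $S$,

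$$E[\xi'_x\mid\varepsilon]=c_x\varepsilon_x,\qquad c_x=\frac{E(\xi'_x)^2}{b'}\ge\frac{ae^{-b}}{3b'} .$$

Define $Q(u)=E\max_{q\in\mathcal C}\sum_{x\in S}\varepsilon_xe^{-uq_x}\ge0$. Apply Jensen's inequality to the convex function $\Phi$, and restrict its maximum to the points $(1-\theta)\mu+\theta q$ for a fixed $\theta\in[0,1]$. Since $e^{-k(1-\theta)\mu_x}\ge e^{-b}$ on $S$, contraction gives

$$E\Phi(\xi')\ge\frac{ae^{-2b}}{3b'}\,\sup_{u\le k}Q(u).\tag{4}$$

For $u>k$, the map $z\mapsto z^{u/k}$ is $(u/k)$-Lipschitz on $[0,1]$, so $Q(u)\le(u/k)Q(k)$. Now use $1-\psi(\lambda)=\int_0^\infty e^{-s}e^{-s\lambda}ds$, the symmetry of the signs and $n\le2k$:

$$n\rho_n(\mathcal P,S)\le\int_0^\infty e^{-s}Q(sn)\,ds\le\sup_{u\le k}Q(u)\int_0^\infty e^{-s}(1+2s)\,ds=3\sup_{u\le k}Q(u).$$

Combining this with (3), (4) and the Poissonization bound proves Part 2. ∎

### C. Theorem 1

**1) Sufficiency when $K_{\rm eff}\le An$.** Assume (2), and fix $\delta,t\in(0,1)$. Then $|S_\delta|\le An/\delta$. The first net in Lemma 8 and the finite maximal inequality give

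$$n\rho_n(\mathcal P_n,S_\delta)\le t|S_\delta|+C\sqrt{|S_\delta|\,d_n(ct)\ln(2/t)} .$$

Letting $n\to\infty$ and then $t\to0$ shows that $\rho_n(\mathcal P_n,S_\delta)\to0$. By Theorem 2, $\limsup\mathcal E_n\le C\delta$ for every $\delta$. Thus (i) implies (ii). Taking the estimator $G_0$ shows that (ii) implies (iii).

**2) Sufficiency on arbitrary alphabets.** Fix $\delta,t\in(0,1)$ and $J\ge1$. Let $\mathcal N\subseteq\mathcal C$ index the second net in Lemma 8 for $S=\mathcal X$. By assumption, $\ln|\mathcal N|=o(n)$.

For each $q$, at most $n/\delta$ of the terms $H_x(nq_x)$ are nonzero. Replacing $q$ by its net point therefore changes their sum by at most $2B_Jtn/\delta$. Symmetrization, Kahane's inequality and the finite maximal inequality give

$$\Delta_1\le2B_Jtn/\delta+CJ^2\sqrt{(n/\delta)\ln(2|\mathcal N|)} .$$

By Lemma 7, $\limsup\mathcal E_n\le C(\delta+e^{-J/3})+2B_Jt/\delta$. Let $t\to0$, and then let $\delta\to0$ and $J\to\infty$.

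**3) Necessity for GT.** Suppose that (2) fails. Since $d_n$ is nonincreasing in $\gamma$, there is $\gamma\in(0,1]$ with $d_n(\gamma)\ge\gamma n$ along a subsequence. The corner of the corresponding cube has $\sum a_x\le1$, so at most $\gamma n/2$ of its coordinates exceed $2/(\gamma n)$. Discard these, and put $b=3/\gamma$.

We obtain a set $S$ with $|S|\ge\gamma n/2$ and distributions $q^\sigma\in\mathcal C$, $\sigma\in\{0,1\}^S$, such that

$$q^\sigma_x=a_x+\sigma_x\gamma/n\le b/n\qquad(x\in S).\tag{5}$$

Let $\mu=q^{(1,\ldots,1)}$, so that $\gamma\le n\mu_x\le b$ on $S$. Choosing $\sigma$ to match the signs gives

$$\rho_n(\mathcal P_n,S)\ge\frac{|S|}{n}\cdot\frac{\gamma}{2(1+b)^2}.$$

By Part 2 of Theorem 2, $\mathcal B_n$ does not tend to zero. This completes Part 2 of Theorem 1.

**4) Necessity for every estimator.** Suppose that (2) fails and $K_{\rm eff}\le An$. Keep $S$, $q^\sigma$ and $\mu$ from (5), and take $n\ge2b$. Fix $\eta\in(0,1)$, depending only on $A$ and $\gamma$, such that

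$$\frac\eta2\ln\big(e(1+A)(1+A/\eta)\big)+\frac\eta4\le\frac\gamma{16}.\tag{6}$$

Let $\sigma$ be uniform. Given $\sigma$, let $X^n$ be iid from $\nu^\sigma=(1-\eta)\mu+\eta q^\sigma$.

For each fixed $\sigma$ this is a $\mathcal P_n$-source, whose target is $M_0(X^n,\nu^\sigma)$. The mixture over $\sigma$ is also a $\mathcal P_n$-source, because $p_t=E[\nu^\sigma\mid X^{t-1}]\in\mathcal C$. Its target is $M_0(X^n,\bar p)$. We show that the means of the two targets are separated.

Put $l=n-t+1$. Conditioning on $\sigma$ and $X^{t-1}$ gives

$$E\big[(p_t(x)-\nu^\sigma_x)I(F_x=0)\big]=-E\Big[I(x\notin X^{t-1})\operatorname{Cov}\big(\nu^\sigma_x,(1-\nu^\sigma_x)^l\,\big|\,X^{t-1}\big)\Big].$$

This is nonnegative for every $x$, since $y\mapsto(1-y)^l$ is decreasing. For $x\in S$, the variable $\nu_x^\sigma$ takes two values that differ by $\eta\gamma/n$ and are at most $b/n$. As $(1-b/n)^n\ge e^{-2b}$, the negative of the covariance is at least

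$$l\,(\eta\gamma/n)^2e^{-2b}\operatorname{Var}(\sigma_x\mid X^{t-1}).$$

Summing over $x$ and $t$,

$$E\big[M_0(X^n,\bar p)-M_0(X^n,\nu^\sigma)\big]\ge\tfrac12\eta^2\gamma^2e^{-2b}\min_t\frac{\Gamma_t}{n},\tag{7}$$

where $\Gamma_t=\sum_{x\in S}E[I(x\notin X^{t-1})\operatorname{Var}(\sigma_x\mid X^{t-1})]$.

To bound $\Gamma_t$, take $Y^n$ as in Lemma 9, and let $Z^n$ be iid from $\mu$ and independent of $(\sigma,Y^n)$. Generate $X_t$ as $Z_t$ if $Y_t$ is blank, and as $Y_t$ otherwise. With $\hat\sigma_x=E[\sigma_x\mid X^{t-1}]$, which is a function of $(Y^n,Z^n)$,

$$\begin{aligned}\Gamma_t&\ge\sum_{x\in S}E\big[I(x\notin Y^n)I(x\notin Z^n)(\sigma_x-\hat\sigma_x)^2\big]\\&\ge e^{-2b}\sum_{x\in S}E\big[I(x\notin Y^n)\operatorname{Var}(\sigma_x\mid Y^n)\big].\end{aligned}$$

Pinsker's inequality gives $E\operatorname{Var}(\sigma_x\mid Y^n)\ge\frac14-\frac12\mathrm{MI}(\sigma_x;Y^n)$. The bits $\sigma_x$ are independent, so these mutual informations sum to at most $\mathrm{MI}(\sigma;Y^n)$. On average $Y^n$ contains at most $\eta n$ letters. By Lemma 9 and (6),

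$$\Gamma_t\ge e^{-2b}\Big(\frac{\gamma n}8-\frac12\mathrm{MI}(\sigma;Y^n)-\frac{\eta n}4\Big)\ge\frac{e^{-2b}\gamma n}{16}.$$

The gap in (7) is thus at least $\zeta=\eta^2\gamma^3e^{-4b}/32$, which does not depend on $n$.

The mean of any estimator under the mixture is the average of its means under the iid sources. Its absolute bias is therefore at least $\zeta/2$ under the mixture or under one of the iid sources. Hence (iii) fails. ∎

### D. Theorem 3

**1) Upper bound.** Since $|G_0-\bar M_0|\le1$, we may assume $r\le n$. Take $\delta=0$ and $J=\lceil\frac32\ln(en/r)\rceil$. By Lemma 7, it suffices to show that $\Delta_2\le C\sqrt{rn}$.

Let $\mathcal L=\{\theta q:0\le\theta\le2n,\ q\in\mathcal C\}$ and $\chi_j(y)=\min\{(y-j)_+,1\}$. Then

$$H_x(y)=\sum_{j=0}^{J-1}\int_j^{j+\chi_j(y)}g_x(s)\,ds .$$

The $j$-th term is centered and $(j+1)$-Lipschitz in $\chi_j(y)$. It vanishes unless $x$ lies in $U_j=\{x:\Pi_x(j)\le1\}$. Each letter lies in $U_j$ independently with probability $\alpha_j=(1+j)e^{-j}$. Symmetrization and contraction give

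$$\Delta_2\le4\sum_{j<J}(j+1)\|\Psi_j(U_j)\|_2,\qquad\Psi_j(U)=\sup_{\lambda\in\mathcal L}\Big|\sum_{x\in U}\varepsilon_x\chi_j(\lambda_x)\Big|.\tag{8}$$

Fix a set $U$, and put $\Lambda_j(U)=\sup_{\lambda\in\mathcal L}\sum_{x\in U}\chi_j(\lambda_x)\le2n$. The vectors $(\chi_j(\lambda_x))_{x\in U}$ include $0$ and have squared length at most $\Lambda_j(U)$. The squared distance between two of them is at most $|\lambda-\lambda'|_1$.

The set $\mathcal L$ lies in an $\ell_1$ ball of radius $2n$ in a space of dimension at most $r$. The volume bound therefore gives $\ln N(u)\le r\ln(1+4n/u^2)\le2r\sqrt n/u$. By Dudley's bound and Kahane's inequality,

$$E_\varepsilon\Psi_j(U)^2\le Cr\sqrt{n\Lambda_j(U)} .\tag{9}$$

In particular, $E\Psi_j(U_j)\le C\sqrt{rn}$. Symmetrizing the indicators $I(x\in U_j)$ now yields

$$E\Lambda_j(U_j)\le2n\alpha_j+2E\Psi_j(U_j)\le2n\alpha_j+C\sqrt{rn}.$$

Inserting this into (9) and using Jensen's inequality,

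$$\|\Psi_j(U_j)\|_2\le C\sqrt{rn}\,\big(\alpha_j^{1/4}+(r/n)^{1/8}\big).$$

Both $\sum_j(j+1)\alpha_j^{1/4}$ and $J^2(r/n)^{1/8}$ are bounded by universal constants. So (8) gives $\Delta_2\le C\sqrt{rn}$.

**2) Lower bound.** By monotonicity in $r$, we may assume $r\le n$. For $r\ge2$, split the alphabet into $r$ blocks of size $l=\lceil n/r\rceil$, and let $\mathcal P$ consist of the uniform distributions on the blocks. Then $n\le K\le2n$, and the uniform distribution $\mu$ lies in $\mathcal C$.

Form $\lfloor r/2\rfloor$ pairs of blocks. Starting from $\mu$, move the mass of each pair to the block with the larger sum of signs. That larger sum has mean at least $c\sqrt l$, and the letters of the chosen block have $\psi(nq_x)\ge1/2$. Hence $\rho_n(\mathcal P,\mathcal X)\ge c\sqrt{r/n}$.

Theorem 2 gives $\mathcal B_n\ge c\sqrt{r/n}-5/\sqrt n$. This proves the claim when $r$ exceeds a universal constant. For smaller $r$, it follows from the lower bound of order $1/n$ for iid sources [3]. ∎

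## V. PROOFS OF LEMMAS

### A. Lemma 7

**1) Poisson clocks.** Fix a $\mathcal P$-source. We generate it from the processes $\Pi_x$ in continuous time $u$. Each letter has a clock $L_x(u)$ that starts at $0$. Once $X^{t-1}$ has been generated, clock $x$ runs at speed $p_t(x)$. When one of the counts $\Pi_x(L_x(u))$ next jumps, we record its letter as $X_t$ and the waiting time as $T_t$. We stop after $n$ jumps, and write $L_x$ for the final clock values.

By memorylessness, given the past, $X_t$ has law $p_t$ and $T_t$ is an independent unit exponential. Thus $X^n$ has the law of the source, and $T_1,\ldots,T_n$ are iid and independent of $X^n$. Put $T=\sum_tT_t$, which has mean and variance $n$. Then

$$F_x=\Pi_x(L_x),\qquad L_x=\sum_tT_tp_t(x)=T\hat q_x$$

for a random $\hat q\in\mathcal C$. The variable

$$D\triangleq\sum_xg_x(L_x)=\phi_1-\sum_xL_xI(F_x=0)$$

satisfies $E[D\mid X^n]=n(G_0-\bar M_0)$. It is therefore enough to bound $\|D\|_2/n$.

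**2) Letters that stay rare.** For $s\ge1$, let $V_s$ be the number of letters with $L_x\ge s$ and $\Pi_x(s)\le1$.

The construction does not read $\Pi_x$ beyond $1$ before clock $x$ reaches $1$. So the event $\{L_x\ge1\}$ is determined by the other processes and the restriction of $\Pi_x$ to $[0,1]$. It is therefore independent of $\Pi_x(s)-\Pi_x(1)$, which is at most $1$ with probability $se^{1-s}$. Since $\sum_x\Pr(L_x\ge1)\le ET=n$,

$$EV_s\le nse^{1-s}.\tag{10}$$

**3) The martingale.** Let

$$w_x(s)=(1+s)I(\Pi_x(s-)=0)-I(\Pi_x(s-)=1).$$

The function $s\mapsto g_x(s)+\int_0^sg_x$ starts at zero and jumps by $w_x(s)$ at each point of $\Pi_x$. Between those points its derivative is $-w_x(s)$. Consequently,

$$D=W-\sum_x\int_0^{L_x}g_x(s)\,ds,\qquad W=\sum_x\int_0^{L_x}w_x(s)\,\big(d\Pi_x(s)-ds\big).\tag{11}$$

In the time variable $u$, the counting process $\Pi_x(L_x(u))$ has compensator $L_x(u)$, and no two of these processes jump together. So $W$ is the terminal value of a sum of orthogonal martingale integrals with predictable integrands. The isometry for these integrals and (10) give

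$$EW^2=E\sum_x\int_0^{L_x}w_x(s)^2ds\le4ET+\int_1^\infty(1+s)^2EV_s\,ds\le32n .$$

**4) The drift.** On $\{T>2n\}$ we have $|D|\le T\le2(T-n)$. This event contributes at most $2\sqrt n$ to $\|D\|_2$. On $\{T\le2n\}$, split the integrals of $g_x$ in (11) at $\delta$ and at $J$.

The part below $\delta$ is at most

$$\sum_x\big(\delta L_x/2+\delta I(F_x\ge1)\big)\le2\delta n$$

in absolute value.

The part above $J$ is at most $\int_J^\infty sV_s\,ds$ in absolute value. Since $V_s\le T/s$, (10) gives $E[V_s^2I(T\le2n)]\le2n^2e^{1-s}$. By Minkowski's inequality, this part has $L^2$ norm at most

$$Cn\int_J^\infty se^{-s/2}ds\le Cne^{-J/3}.$$

The middle part is $\sum_xH_x(T\hat q_x)$. On $\{T\le2n\}$ its $L^2$ norm is at most $\Delta_2$. It also differs from $\sum_xH_x(n\hat q_x)$ by at most $J|T-n|$, so its norm is at most $\Delta_1+J\sqrt n$. Adding the bounds proves the lemma. ∎

### B. Lemma 8

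A class $\mathcal F$ of $[0,1]$-valued functions *$t$-shatters* a set $S'$ if there are levels $\ell_x$ with the following property. For every $U\subseteq S'$, some $f\in\mathcal F$ has $f_x\ge\ell_x+t$ on $U$ and $f_x\le\ell_x$ on $S'\setminus U$.

Suppose that $\mathcal F$ is defined on at most $K$ points, and that $d$ is the largest size of a $ct$-shattered set. Then $\mathcal F$ has a $t$-net of log-cardinality at most $Cd\ln(2/t)$ in the normalized Euclidean norm [16, Theorem 1]. It has one of log-cardinality at most $C_td\ln^2(2K)$ in the supremum norm [13], [17, Theorem 12.8]. After adjusting constants, the nets can be chosen inside $\mathcal F$.

It remains to show that if the class $\{(\psi(nq_x))_x:q\in\mathcal C\}$ $t$-shatters $S'$, then $|S'|\le\operatorname{rank}_{t/n}(\mathcal P)$. Put $a_x=\psi^{-1}(\ell_x)/n$. The function $\psi$ is increasing and $1$-Lipschitz. So for each $U$, some $q\in\mathcal C$ has $q_x\ge a_x+t/n$ on $U$ and $q_x\le a_x$ on $S'\setminus U$.

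Given a linear functional on $\mathbb R^{S'}$, let $U$ be the set of its positive coefficients. Its value at the corresponding $q$ is at least its maximum over $\prod_{x\in S'}[a_x,a_x+t/n]$. By the separation theorem, the projection of $\mathcal C$, which is compact and convex, contains this cube. ∎

### C. Lemma 9

Call $x$ heavy if $p^*_x\ge1/n$, and light otherwise. There are at most $An$ heavy letters, and the sum of $p^*_x$ over the light letters is at most $A$.

The positions of the blanks are independent of $\sigma$. Condition on them, and suppose that $j$ letters remain. Their histogram $N$ is sufficient for $\sigma$. Comparison with the normalized maximum likelihood distribution [18] bounds the conditional mutual information by

$$\ln\sum_N\max_\sigma\Pr(N\mid\sigma).$$

The heavy part of $N$ takes at most $\binom{\lfloor An\rfloor+j}{j}\le\big(e(1+An/j)\big)^j$ values. A given light part $(N_x)$ with total $i$ has probability at most

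$$\binom ji\frac{i!}{\prod_xN_x!}\prod_x(p^*_x)^{N_x}$$

under every $\sigma$. These bounds sum to at most $\sum_i\binom jiA^i=(1+A)^j$.

The conditional mutual information is thus at most $j\ln\big(e(1+A)(1+An/j)\big)$, read as $0$ when $j=0$. This expression is concave in $j$, and $j$ has mean $\eta n$. Jensen's inequality completes the proof. ∎

## APPENDIX

### A. Proof of Corollary 4

Since $p_1=\pi=\pi P$, the chain is a source for the rows of $P$, and Theorem 3 applies. Restrict all sums to the support of $\pi$. We have $\bar p_y-\pi_y=\frac1n\sum_{t<n}(P_{X_ty}-\pi_y)$, so the Cauchy-Schwarz inequality gives

$$E|\bar p-\pi|_1^2\le\sum_y\frac{E(\bar p_y-\pi_y)^2}{\pi_y}\le\frac\tau n\sum_{x,y}\frac{\pi_xP_{xy}^2}{\pi_y}\le\frac{\tau r}n .$$

The last step holds because the matrix $(\pi_x^{1/2}P_{xy}\pi_y^{-1/2})$ has rank at most $r$ and operator norm at most $1$. The first claim now follows from (1).

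For $r=2$, the functions of $\pi$-mean zero in the column space form a $P$-invariant line, on which $P$ acts as multiplication by $\lambda_2$. Hence $\operatorname{Cov}(f(X_s),f(X_t))=\lambda_2^{|s-t|}\operatorname{Var}f(X_1)$ for every $f$ in the column space. The sum $\sum_{s,t\le m}\lambda_2^{|s-t|}$ is at most $2m/\beta$ if $\lambda_2\ge0$, and at most $m\le2m/\beta$ otherwise. So $\tau=2/\beta\ge1$ is admissible. ∎

### B. Proof of Corollary 5

1) The map $y\mapsto\psi(ny)$ is $n$-Lipschitz, and a linear functional has the same maximum over $\mathcal C$ as over $\mathcal P$. By contraction,

$$\rho_n\le E\max_{p\in\mathcal P}\sum_x\varepsilon_xp_x\le\sqrt{2\kappa\ln m}.$$

2) Write $p_x=\mu_xe^{z_x(u)}$, where $z_x(u)=\langle u,v_x\rangle-\ln Z(u)$. Here $|\ln Z(u)|\le R$, so $|z_x(u)|\le2R$. Every $q\in\mathcal C$ thus has $q_x\ge e^{-2R}\mu_x$.

On this range, the derivative of $\psi(nq_x)$ with respect to $q_x/\sqrt{\mu_x}$ is $n\sqrt{\mu_x}/(1+nq_x)^2\le e^R\sqrt n/2$. Apply contraction, pass from $\mathcal C$ to $\mathcal P$, and apply contraction again to the exponential:

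$$n\rho_n\le\frac{e^{3R}\sqrt n}{2}\,E\sup_u\sum_x\varepsilon_x\sqrt{\mu_x}\,z_x(u).$$

The last expectation is at most

$$R\,E\Big\|\sum_x\varepsilon_x\sqrt{\mu_x}\,v_x\Big\|+R\,E\Big|\sum_x\varepsilon_x\sqrt{\mu_x}\Big|\le2R .\qquad∎$$

### C. Proof of Proposition 6

The construction adapts the familiar tree that separates VC dimension from the dimension governing online learning [19]. The letters are the nodes of a rooted tree of depth $n$ in which each internal node has $n^2$ children. For each node $v$ of depth less than $n$, the family contains a distribution $p^v$ with

- mass $1/(2n^2)$ on each child of $v$;
- mass $1/(2n)$ on each non-root node of the path from the root to $v$, including $v$;
- the remaining mass on the root.

Let the source use $p^v$, where $v$ is the deepest node drawn so far, initially the root. At most one child of each node is ever drawn, so $\bar M_0\ge\frac12-\frac1{2n^2}$.

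Each step draws a new child with probability $1/2$. That child is then redrawn with probability $1/(2n)$ at each later step. Hence

$$E\phi_1\le1+\frac12\sum_{t=1}^n\Big(1-\frac1{2n}\Big)^{n-t},$$

and $\limsup EG_0\le1-e^{-1/2}<0.4$. This gives the bound on the bias.

Now let $S$ be a set of non-root nodes carrying a cube of side $\gamma/n$. Then $E\max_{q\in\mathcal C}\sum_{x\in S}\varepsilon_xq_x\ge\gamma|S|/(2n)$. The intersection of $S$ with a path from the root is determined by its deepest element, so there are at most $|S|+1$ such intersections. The finite maximal inequality gives

$$\frac{\gamma|S|}{2n}\le\frac{|S|}{2n^2}+\frac{\sqrt{2|S|\ln(|S|+1)}}{2n}.$$

For $n\ge2/\gamma$, this bounds $|S|$ by a function of $\gamma$ alone. Allowing the root adds at most one. ∎
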